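# Channel Normalization in Single-Channel Linear Convolutional Networks only Postpones Vanishing Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel normalization helps gradient descent fit a convolutional network to one example. Dai and Heckel proved that without it, a single-channel linear network needs a number of steps exponential in its depth $d$, and they argued that with it the gradients are well behaved. We determine what normalization achieves in this model. We consider Gaussian initialization, circular filters of any size $p\ge3$, an optimally chosen output scale, and generic signals of fixed length $n$ without constant or Nyquist component, and we let $d\to\infty$.

With high probability, gradient flow converges to zero loss. Up to lower-order factors it needs time $e^{G}$, where $G$ is the largest gap in the log-spectrum of the initial output, and on the way the gradient becomes as small as $e^{-G}$ and as large as $e^{G}$. For constant stepsizes that are fixed in advance and give sufficient decrease at every step, we prove matching upper and lower bounds on the exponential rate of the number of steps. For every fixed kernel size, and signals of odd length containing all nonzero frequencies, this number is $b_n^{\,d+o(d)}$ with $b_n\to2$ as $n\to\infty$.

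## 1 Introduction

Gradients that vanish or explode with depth are a basic obstacle to training neural networks, and normalization layers [IS15] are the usual remedy. Convergence proofs for normalized networks mostly concern shallow models [Koh+19, DGM20]. For deep models, most is known about random initialization. There, batch normalization makes gradients explode with Gaussian weights in the mean-field limit [Yan+19], while orthogonal weights can prevent this in linear networks [Met+23]. Such results do not determine how long training takes.

Dai and Heckel [DH19] proposed a model in which this question can be asked at any depth: a linear convolutional network with one channel, fitted to one example. Building on Shamir's lower bound for products of scalars [Sha19], they showed that without normalization gradient descent needs exponentially many steps. Hu, Xiao and Pennington [HXP20] proved a related bound for narrow, unnormalized, fully connected networks. For the normalized network, [DH19] gives a formula for the gradient and experiments indicating that it neither vanishes nor explodes, but no bound on the training time.

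With short filters, even convergence to a global minimum is not automatic. Gradient flow on unnormalized linear convolutional networks converges to a critical point under mild conditions [DRT26], but spurious critical points exist [KMMT22].

In this paper, we find the training time of the normalized model in the limit of large depth, for Gaussian initialization and generic signals (Assumption 1). At initialization the gradient has polynomial size, in agreement with [DH19]. Training also reaches zero loss, for every kernel size $p\ge3$. However, it passes through a long plateau and ends at a very sharp minimum. We compute the exponential rate of the resulting cost for gradient flow, and for gradient descent under the standard sufficient decrease condition. For fixed $p$ and long full-spectrum signals, the best such constant stepsize needs about $2^d$ steps. In this regime, the lower bound of [DH19] therefore cannot be complemented by a polynomial upper bound for the normalized network.

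Plateaus are familiar from linear networks with small initialization [SMG14, PF23], and frequency-dependent attenuation is familiar from wide convolutional networks [Xia+18]. Here the initialization scale is fixed, and short filters couple the frequencies during training. Our main tool is an approximate, per-frequency version of the balancedness law of [ACH18, DHL18]. We show that its error stays small over exponentially long times.

## 2 Channel normalization

Channel normalization replaces a channel $z$ by $(z-\mathrm{mean}(z))/\sqrt{\mathrm{var}(z)}$, followed by a scale and a shift. As in the analysis of [DH19], we fix the scale to one and the shift to zero, and we add no stabilizing constant to the variance.

Let $W_i\in\mathbb R^{n\times n}$ be circular convolution with a filter $w_i\in\mathbb R^p$. Put $w=(w_1,\dots,w_d)$ and $P(w)=W_d\cdots W_1x$. For a centered input $x$, the normalized network outputs $w_{d+1}P/\|P\|$, where $w_{d+1}$ is a scalar. We keep this scalar at its least-squares value for the target $y$. The output, residual and loss are then
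$$
f=aP,\qquad a=\frac{\langle y,P\rangle}{\|P\|^2},\qquad r=y-f,\qquad L(w)=\tfrac12\|r\|^2. \tag{1}
$$

Suppose the spectrum of a signal is contained in $\{\pm\theta_1,\dots,\pm\theta_m\}$, with distinct $\theta_j\in(0,\pi)\cap\frac{2\pi}{n}\mathbb Z$. We identify the signal with its Fourier coefficients in $\mathbb C^m$, scaled so that norms are preserved. Subscripts on signals always refer to these coefficients.

**Assumption 1.** *We have $3\le p\le n$. The signals $x$ and $y$ have the same spectrum $\{\pm\theta_1,\dots,\pm\theta_m\}$, with $m\ge2$ and $0<\theta_j<\pi$. Moreover $\|y\|=1$, and the $2^m$ subset sums of the numbers $|y_j|^2$ are distinct. The initial filter entries are independent $\mathcal N(0,\sigma^2)$ variables.*

For odd $n\ge5$, almost every pair of centered signals with $\|y\|=1$ satisfies the conditions on $x$ and $y$, with $m=(n-1)/2$. We call this value of $m$ the *full-spectrum* case. The initialization in [DH19] has $\sigma^2=1/(np)$.

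We study gradient descent $w(t+1)=w(t)-\eta_t\nabla L(w(t))$ with $\eta_t>0$. Fix $\omega\in(0,1/2]$. A step is *stable* if it gives sufficient decrease in the sense of Armijo:
$$
L(w(t+1))\le L(w(t))-\omega\eta_t\|\nabla L(w(t))\|^2. \tag{2}
$$
Fix an accuracy $0<\delta<\frac12\min_j|y_j|^2$, and let $T$ be the first time at which $L\le\delta$. Throughout, $n,p,\sigma,x,y,\omega,\delta$ are fixed. "With high probability" means with probability tending to one as $d\to\infty$.

## 3 Isolating what normalization leaves unchanged

With a single channel, normalization divides all frequencies by the same number, so it does not affect their ratios. Let $A_j=|P_j(w(0))|$, and label the frequencies so that $A_1\ge\dots\ge A_m$. Training is governed by the largest gap and the range of the initial log-spectrum,
$$
G=\max_{k<m}\log\frac{A_k}{A_{k+1}},\qquad R=\log\frac{A_1}{A_m}. \tag{3}
$$
Each $\log A_j$ is a random walk in the depth. Up to a common constant, its drift is $\lambda(\theta_j)$, where
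$$
\lambda(\theta)=\frac12\log\Big(1+\sqrt{1-\chi(\theta)^2}\Big),\qquad \chi(\theta)=\frac{\sin p\theta}{p\sin\theta}. \tag{4}
$$
Sort the numbers $\lambda(\theta_j)$. Let $\bar G$ be the largest gap between consecutive ones, and let $\bar R$ be their range.

**Proposition 1.** *Under Assumption 1, $(G-\bar Gd)/\sqrt d$ and $(R-\bar Rd)/\sqrt d$ are bounded in probability. Moreover:*

1. *In the full-spectrum case, for fixed $p$ and odd $n\to\infty$,*
$$
n\bar G\to\pi\sqrt{(p^2-1)/12},\qquad \bar R\to\tfrac12\log2.
$$
2. *If $p=n$, then $(G,R)/\sqrt d$ converges in law to the largest gap and the range of $m$ independent $\mathcal N(0,\pi^2/24)$ variables.*

The proof is in Appendix B. The rates $\bar G$ and $\bar R$ are positive unless all the numbers $|\chi(\theta_j)|$ coincide.

## 4 Theoretical analysis

We first show that stable gradient descent converges, and that the gap $G$ determines the total stepsize it needs. Put
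$$
\Lambda=(\log d)^{13},\qquad \bar\eta=\frac1{d\sqrt{\log d}}.
$$
With high probability $G\ge d^{1/4}$ (Lemma 1), so $\Lambda$ is of lower order.

**Theorem 1.** *Under Assumption 1, the following holds with high probability, simultaneously for all stepsize sequences with $\eta_t\le\bar\eta$ and $\sum_t\eta_t=\infty$ for which every step is stable.*

1. *The iterates converge to a point $w^*$ with $L(w^*)=0$, along a path of length at most $(\log d)^{14}/\sqrt d$.*
2. *$e^{G-4\Lambda}\le\sum_{t<T}\eta_t\le e^{G+4\Lambda}$.*
3. *The largest eigenvalue of $\nabla^2L(w^*)$ is at least $e^{2R-5\Lambda}$.*

*On the same event, a stable first step necessarily has $\eta_0\le\bar\eta$. If $\eta_t\le e^{-2R-10\Lambda}$ for all $t$, then every step is stable.*

The proof, given in Appendix A, also shows how the network fits the target. For each frequency, one of the $d$ random filters has the smallest response there. We call it the *notch layer* of that frequency. The product of the other $d-1$ responses changes by a factor of only $e^{O(\Lambda)}$ during training, so weak frequencies are hardly amplified. Instead, each strong frequency is suppressed by driving the response of its notch layer nearly to zero.

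The force that deepens the notches comes from the strongest frequency that is still missing. This is why the time depends on the largest gap and not on the whole range. The final depth of the deepest notch does depend on the range, and it makes the minimum sharp. In contrast, gradient flow on unnormalized fully connected linear networks finds nearly flat minima from small or residual initializations [MC24].

The plateau requires a large total stepsize, while the sharp minimum requires small steps. Together they give the exponential rate of the number of steps.

**Theorem 2.** *Let Assumption 1 hold, and use a constant stepsize $\eta$ that may depend on $d,x,y$ but not on the initialization.*

1. *For every choice of $\eta$, the probability that all steps $t\ge0$ are stable and*
$$
T\le\exp\big((\bar G+2\bar R)d-d^{2/3}\big)
$$
*tends to zero.*
2. *For $\eta=\exp(-2\bar Rd-d^{2/3})$, with high probability all steps are stable and*
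$$
T\le\exp\big((\bar G+2\bar R)d+2d^{2/3}\big).
$$

By Proposition 1, the base $b_n=e^{\bar G+2\bar R}$ tends to $2$ in the full-spectrum case as $n\to\infty$. This limit depends neither on the fixed kernel size nor on the initialization variance.

Next, we turn to the size of the gradients. At initialization, $\|\nabla L\|$ equals $\sqrt d$ up to logarithmic factors (Lemma 1). Later, a single trajectory has both vanishing and exploding gradients.

**Theorem 3.** *Under Assumption 1, with high probability the gradient flow $\dot w=-\nabla L(w)$ exists for all times and converges to zero loss. Its hitting time satisfies $|\log T-G|\le4\Lambda$, and*
$$
\min_{t\le T}\|\nabla L(w(t))\|\le e^{-(1-o(1))G},\qquad \max_{t\le T}\|\nabla L(w(t))\|\ge e^{(1-o(1))G}.
$$

These results also quantify the benefit of normalization. In the full-spectrum case with large $n$, the exponent $\bar Gd$ of the flow is of order $pd/n$, the size of the receptive field divided by the signal length. For full-length filters, the flow needs time $\exp(\Theta(\sqrt d))$, with the limit law in Proposition 1.

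Our statements are asymptotic in $d$ at fixed $n$, so they do not conflict with the experiments in [DH19], which have $d\le12$ and $n\ge64$. Unlike the unnormalized lower bound in that paper, ours requires condition (2). We make no claim about training at the edge of stability [Coh+21], other optimizers, several channels, or nonlinear activations.

# Appendix

## A Proof of Theorem 1

Positive constants $c,C$ depend only on $n,p,\sigma,x,y,\omega,\delta$, and $\asymp$ denotes equality up to such constants. We take $d$ large. All $o(\cdot)$ terms are uniform in the time and the stepsizes. We write
$$
B=\log d,\qquad \mu=B/d,\qquad \mu_0=B^{-1/4}/d,\qquad V_0=B^8/d.
$$
Note that $\bar\eta=o(\mu_0)$.

### A.1 The normalized network in the Fourier domain

Let $e_j=(e^{-\mathrm ik\theta_j})_{k=0}^{p-1}$ and $z_{ij}=e_j^{\top}w_i$, so that $P_j=x_j\prod_iz_{ij}$. Let $E_j\subset\mathbb R^p$ be the plane spanned by $\operatorname{Re}e_j$ and $\operatorname{Im}e_j$, and let $\Pi_j$ be the orthogonal projection onto it. Then
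$$
q_{ij}:=\|\Pi_jw_i\|^2\asymp|z_{ij}|^2.
$$
The planes are distinct. Indeed, since $p\ge3$, the first three entries of $\xi\in E_j$ satisfy $\xi_0+\xi_2=2\xi_1\cos\theta_j$, and $\xi_1$ does not vanish identically on $E_j$.

Because $a$ is optimal, the differential of $L$ is $-a\langle r,\mathrm dP\rangle$. Hence
$$
-\nabla_{w_i}L=\sum_jv_{ij},\qquad v_{ij}=a\operatorname{Re}\Big(\bar r_jx_j\prod_{i'\ne i}z_{i'j}\;e_j\Big)\in E_j. \tag{5}
$$
Put $h_j=\bar r_jf_j$ and $|h|=\sum_j|h_j|$. Since $r\perp f$ and $\|r\|^2+\|f\|^2=1$, we have $|h|\le1$ and
$$
\sum_j\operatorname{Re}h_j=0,\qquad \langle v_{ij},w_i\rangle=\operatorname{Re}h_j,\qquad \|v_{ij}\|\sqrt{q_{ij}}\asymp|h_j|. \tag{6}
$$

For $J\subset[m]$, let $L_J=\frac12\sum_{j\notin J}|y_j|^2$ and $H_J=\sum_{j\notin J}\operatorname{Re}h_j$. Expanding $|y_j|^2=|r_j+f_j|^2$ gives
$$
L_J-L=H_J+\tfrac12\|f_{J^c}\|^2-\tfrac12\|r_J\|^2. \tag{7}
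$$

### A.2 Proof of Theorem 1

We start with the properties of the initialization that we need. The notch layer $i_j$ is the index $i$ that minimizes $q_{ij}(0)$.

**Lemma 1.** *With high probability, the following hold at initialization for all $j$.*

1. *$\mu_0\le q_{i_jj}\le\mu$, and $q_{ij}-q_{i_jj}\ge\mu_0$ for $i\ne i_j$.*
2. *$cdB\le\sum_i1/q_{ij}\le dB^2$.*
3. *If $q_{ij}\le d^{-0.95}$, then $q_{il}\ge d^{-0.2}$ for all $l\ne j$. In particular, the notch layers are distinct.*
4. *$\log(A_k/A_{k+1})\ge d^{1/4}$ for all $k<m$.*
5. *$\|f\|\ge1/B$, and $cdB^{3/4}\le\|\nabla L\|^2\le CdB^2$.*

*Proof.* The probability estimates use the unsorted labels and a union bound over the frequencies.

For fixed $j$, the $q_{ij}$ are independent exponential variables with mean $2\sigma^2$. Their minimum, and the gap to the second smallest, are exponential with means of order $1/d$. This gives 1.

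We have $\mathbb E[q_{ij}^{-1}1\{q_{ij}\ge\mu_0\}]\le CB$, so Markov's inequality gives the upper bound in 2. For $1\le2^k\le\sqrt d$, the number of $i$ with $q_{ij}\in(2^{-k-1},2^{-k}]$ is binomial with mean at least $cd2^{-k}$. By Chebyshev's inequality, with high probability all these counts exceed half their means. Each such $k$ then contributes at least $cd$ to the sum, which gives the lower bound.

For 3, choose a unit vector $\xi\in E_l\setminus E_j$. Given $\Pi_jw_i$, the variable $\langle\xi,w_i\rangle$ is Gaussian with a fixed positive variance. Hence
$$
\mathbb P(q_{ij}\le d^{-0.95},\ q_{il}\le d^{-0.2})\le Cd^{-0.95}d^{-0.1}=o(1/d).
$$

For $j\ne l$, the difference $\log A_j-\log A_l$ is a constant plus a sum of $d$ independent copies of $\log|z_{1j}/z_{1l}|$. This variable has finite variance, and the variance is positive because $E_j\ne E_l$. The central limit theorem gives 4.

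Finally, let $\varphi_j=\arg(\bar y_jP_j)$. Given $w_2,\dots,w_d$, this angle has a density bounded by $C$. So with high probability $|\sin2\varphi_j|\ge B^{-1/8}$ for all $j$. By 4, in the sorted labels and up to errors $O(e^{-d^{1/4}})$, we have $|h_1|=\frac12|y_1|^2|\sin2\varphi_1|$ and $h_j=0$ for $j>1$. Now 5 follows from $\|f\|\ge|h_1|$, from (5) and (6), and from 2. ∎

From now on we fix such an initialization, and the argument is deterministic. A finite run $w(0),\dots,w(t)$ is *admissible* if its steps are stable and have $\eta_s\le\bar\eta$. Define
$$
V(t)=\sum_{s<t}\eta_s|h(s)|,\qquad S_j(t)=2\sum_{s<t}\eta_s\operatorname{Re}h_j(s).
$$
We separate the notch layers from the others by writing $P_j=Q_jz_j$, where
$$
z_j=z_{i_jj},\quad Q_j=x_j\prod_{i\ne i_j}z_{ij}.
$$
We also put
$$
q_j=q_{i_jj},\qquad b=\max_j|ar_jQ_j|,\qquad \rho_k^2=\sum_{j\le k}q_j.
$$

The next lemma describes the network while $V$ is small. The one after it shows that $V$ stays small however long the run is. They are proved in Sections A.3 and A.4.

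**Lemma 2.** *At every point of an admissible run with $V(t)\le V_0$, the following hold.*

(a) *$q_j=q_j(0)+S_j+o(\mu_0)$, and $q_j,|S_j|\le C\mu$. Also $q_{ij}\ge q_{ij}(0)/B^2$ for $i\ne i_j$, and $\|v_{i_jl}\|\le Cd^{0.1}|h|$ for $l\ne j$.*

(b) *$A_je^{-\Lambda}\le|Q_j|\le A_je^{\Lambda}$.*

(c) *$|h|\le C\sqrt\mu\,b$ and $b\le C\|\nabla L\|$.*

(d) *$\|P\|\ge c\rho_kA_ke^{-\Lambda}$ for every $k$, and $\|P\|\ge A_me^{-2\Lambda}$.*

**Lemma 3.** *Every admissible run has $V(t)\le V_0$ and length at most $C\sqrt\mu\,\Lambda\le B^{14}/\sqrt d$.*

Call frequency $j$ *fitted* if $|r_j|\le|y_j|/2$. In that case $|y_j|/2\le|aQ_jz_j|\le1$. Since $|z_j|\le C\sqrt\mu=o(1)$, Lemma 2 implies
$$
|a|\ge\frac{e^{-\Lambda}}{A_j}\quad\text{and}\quad|z_j|\le\frac{e^{\Lambda}}{|a|A_j}\qquad\text{if $j$ is fitted}, \tag{8}
$$
$$
b\ge c|a|A_je^{-\Lambda}\qquad\text{if $j$ is not fitted}. \tag{9}
$$

**Convergence and the upper bound.** We bound $b$ from below in three cases.

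- If all frequencies are fitted, then (8) with $j=m$ and Lemma 2(b) give $b\ge c\|r\|e^{-2\Lambda}$.
- If the first unfitted frequency is $j>1$, then (8) for $j-1$ and (9) for $j$ give $b\ge ce^{-G-2\Lambda}$.
- If frequency $1$ is not fitted, we use that $\|f\|^2=1-2L$ is nondecreasing. Thus $|a|=\|f\|/\|P\|\ge e^{-\Lambda}/(BA_1)$, and (9) gives $b\ge ce^{-2\Lambda}/B$.

In every case,
$$
\|\nabla L\|\ge\sqrt L\,e^{-G-3\Lambda}. \tag{10}
$$
By (2) and $\sum_t\eta_t=\infty$, the loss tends to zero. The iterates converge by Lemma 3, and $P(w^*)\ne0$ by Lemma 2(d). This proves part 1. The path has length at most one, so (10) also gives
$$
\sum_{t<T}\eta_t\le\delta^{-1/2}e^{G+3\Lambda}\le e^{G+4\Lambda}.
$$

**The lower bound.** Let $k$ attain the maximum in (3). Put $H=H_{[k]}$ and $\nu=\|f_{[k]^c}\|$. By the Cauchy–Schwarz inequality and Lemma 2,
$$
|H|\le\nu\le\frac{\|P_{[k]^c}\|}{\|P\|}\le\frac{e^{-G+2\Lambda}}{\rho_k}. \tag{11}
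$$
Lemma 2(a) and (6) give $\rho_k(t)^2\ge(1-o(1))\mu_0-2\sum_{s<t}\eta_sH(s)$. Also $L\ge\frac12(|y_m|-\nu)^2$ whenever $\nu\le|y_m|$. Since $G\ge d^{1/4}$, we obtain
$$
\sum_{s<t}\eta_sH(s)\le d^{-2}\quad\Longrightarrow\quad\rho_k(t)\ge\frac1d,\quad\nu(t)\le e^{-G+3\Lambda},\quad L(w(t))>\delta. \tag{12}
$$
By induction, the hypothesis of (12) holds for every $t$ with $\sum_{s<t}\eta_s\le e^{G-4\Lambda}$, because the earlier steps contribute at most $e^{-\Lambda}\le d^{-2}$ to the sum. This completes part 2.

**Sharpness.** At $w^*$ the residual vanishes, so $\nabla^2L=(\mathrm Df)^{\top}\mathrm Df$. Move $w_{i_1}$ along a unit vector $\xi\in E_1$ for which $e_1^{\top}\xi$ is a real multiple of $\mathrm iz_1$. The derivative of $f_1=aQ_1z_1$ is then the sum of a real multiple of $Q_1z_1$ and the orthogonal term $aQ_1e_1^{\top}\xi$. Using (8) with $j=m$, we get
$$
\|\mathrm Df\|\ge c|aQ_1|\ge ce^{R-2\Lambda}.
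$$
This proves part 3.

**Which steps are stable.** If the first step is stable, Lemma 1 gives
$$
\eta_0\le\frac1{2\omega\|\nabla L(w(0))\|^2}\le\frac{C}{dB^{3/4}}\le\bar\eta.
$$

For the last assertion, let $w$ be the endpoint of an admissible run. By Lemma 2(a), $|z_{ij}|\ge1/d$ for $i\ne i_j$. Within distance $d^{-3}$ of $w$, each of these factors therefore changes by a relative amount $O(d^{-2})$. Up to a factor of modulus one, a nonzero first or second partial derivative of $P_j$ is $P_j$ with one or two factors $z_{ij}$ deleted. Hence the first two derivatives of $P$ have norm at most $A_1e^{2\Lambda}$ in this neighborhood.

By Lemma 2(d), it follows that $\|P\|\ge\frac12A_me^{-2\Lambda}$ on the ball of radius $e^{-R-5\Lambda}$ around $w$. The loss is a smooth function of $P\ne0$ that is homogeneous of degree zero. On this ball, the chain rule thus gives
$$
\|\nabla L\|\le Ce^{R+4\Lambda},\qquad\|\nabla^2L\|\le Ce^{2R+8\Lambda}.
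$$
A step with $\eta\le e^{-2R-10\Lambda}$ stays in the ball, and it satisfies $\eta\le\bar\eta$ and $\eta\|\nabla^2L\|\le1$. By Taylor's theorem it is stable. Induction finishes the proof. ∎

### A.3 Proof of Lemma 2

Stability implies
$$
\sum_{s<t}\|w(s+1)-w(s)\|^2\le\bar\eta L(w(0))/\omega=o(\mu_0). \tag{13}
$$

First consider a layer $i$ with $q_{ij}(0)>d^{-0.95}$ for all $j$. As long as $q_{ij}\ge q_{ij}(0)/2$ for all $j$, step $s$ moves $w_i$ by at most $C\eta_s|h|d^{0.475}$, by (6). The total displacement is then at most $CV_0d^{0.475}=o(d^{-0.475})$. By induction on time, $q_{ij}=(1+o(1))q_{ij}(0)$ throughout the run.

Next consider a layer with $q_{ij}(0)\le d^{-0.95}$ for some $j$. We claim that throughout the run, $q_{ij}\le2d^{-0.95}$ and $q_{il}\ge d^{-0.2}/2$ for $l\ne j$. This holds initially by Lemma 1. While it holds, $\|v_{il}\|\le Cd^{0.1}|h|$ for $l\ne j$. By (5) and (6), one step changes $q_{ij}$ by
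$$
2\eta_s\operatorname{Re}h_j+2\eta_s\sum_{l\ne j}\langle\Pi_jw_i,v_{il}\rangle+\|\Pi_j(w_i(s+1)-w_i(s))\|^2.
$$
The middle terms add up to $O(V_0d^{-0.375})=o(\mu_0)$, and the last terms are controlled by (13). Thus, up to and including the next iterate,
$$
q_{ij}=q_{ij}(0)+S_j+o(\mu_0). \tag{14}
$$
Since $|S_j|\le2V_0$, this preserves $q_{ij}\le2d^{-0.95}$. The component of $w_i$ in $E_j$ has therefore moved by at most $3d^{-0.475}$. The orthogonal component is not affected by $v_{ij}$, so it has moved by at most $Cd^{0.1}V_0$. Both bounds are $o(d^{-0.1})$. Hence $q_{il}=(1+o(1))q_{il}(0)$ for $l\ne j$, and the claim follows by induction.

Apply (14) to the notch layer. Since $q_j\ge0$, we get $S_j\ge-2\mu$. Since $\sum_jS_j=0$, it follows that $|S_j|\le C\mu$ and $q_j\le C\mu$. For any other layer to which (14) applies, subtracting the two identities and using Lemma 1 gives
$$
q_{ij}\ge\tfrac12\big(q_{ij}(0)-q_j(0)\big)\ge\frac{q_{ij}(0)}{2(1+\mu/\mu_0)}\ge\frac{q_{ij}(0)}{B^2}.
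$$
This proves (a).

For (b), let $i$ be none of the notch layers. By (6), and by (a) at both ends of step $s$, this step changes $\log|z_{ij}|$ by at most
$$
C\eta_s|h|B^2\sum_l\big(q_{ij}(0)q_{il}(0)\big)^{-1/2}\le C\eta_s|h|B^2\sum_l\frac1{q_{il}(0)}.
$$
The sum over $i$ and $s$ is at most $CV_0dB^4=CB^{12}$. The notch layers $i_l$ with $l\ne j$ change $\log|Q_j|$ by $o(1)$. Finally, $\log|Q_j(0)|=\log A_j+O(B)$. As $\Lambda=B^{13}$, this proves (b).

The first bound in (c) follows from $|h_j|=|ar_jQ_j||z_j|$. For the second, let $j$ attain the maximum defining $b$. Then (5) and (a) give
$$
\|\nabla_{w_{i_j}}L\|\ge cb-Cd^{0.1}|h|\ge cb/2.
$$

The first bound in (d) follows from (b) and $\|P\|^2\ge\sum_{j\le k}|Q_jz_j|^2$. The second is the case $k=m$, since $\rho_m^2=\rho_m(0)^2+o(\mu_0)\ge\mu_0$. ∎

### A.4 Proof of Lemma 3

We show that $V(t)\le V_0$ implies the length bound and $V(t)\le V_0/2$. One more step adds at most $\bar\eta\le V_0/2$ to $V$, so the lemma follows by induction. We may therefore use Lemma 2 and its consequences (8) and (9).

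As in Łojasiewicz's argument, we bound the length in terms of the decrease of the loss. Let $\ell_s$ be the length of step $s$, and let $\Delta_s=L(w(s))-L(w(s+1))$. Other quantities are evaluated at the start of the step. By (2) and Lemma 2(c),
$$
\ell_s\|\nabla L\|\le C\Delta_s,\qquad\ell_s\le C\sqrt{\mu\Delta_s},\qquad\eta_s|h|\le C\sqrt\mu\,\ell_s,\qquad\eta_s|h|^2\le C\mu\Delta_s. \tag{15}
$$

Let $F$ be the set of fitted frequencies. We have $|r_j|\le C|h_j|$ for $j\in F$, and $|f_j|\le C|h_j|$ for $j\notin F$. So (7) gives $|L_F-L-H_F|\le C|h|^2$, and in particular $|L_F-L|\le C|h|$.

Assign to each step the set $J$ for which $L_J$ is nearest to the current loss, breaking ties toward the larger $L_J$. Put $D=L_J-L$. The values $L_J$ are distinct by Assumption 1, so there is a constant $c_0>0$ such that $|h|\le c_0$ implies $J=F$. Consequently, for some constant $C_0\ge c_0^{-2}$, every step satisfies
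$$
|D-H_J|\le C_0|h|^2. \tag{16}
$$
(For $|h|>c_0$ this holds because the left side is bounded.)

There are only $2^m$ sets, so it suffices to treat the steps assigned to one set $J$. These steps are consecutive, and step $s$ increases $D$ by $\Delta_s$. They form at most two blocks, one with $D<0$ and one with $D\ge0$. Over each block, $\sum\eta_sH_J$ is an increment of $\frac12\sum_{j\notin J}S_j$, which is $O(\mu)$. With (15) and (16), this yields
$$
\sum_s\eta_s|D|\le C\mu. \tag{17}
$$
Steps with $\Delta_s=0$ contribute neither to the length nor to $V$. We split the others into three classes.

**Steps with $\Delta_s>|D|/2$.** Such a step with $\Delta_s\in(2^{-k-1},2^{-k}]$ starts at $|D|<2^{1-k}$ and increases $D$ by more than $2^{-k-1}$. So there are at most eight of them for each $k\ge0$. By (15), their total length is at most $C\sqrt\mu$.

For all remaining steps, the intervals $[D,D+\Delta_s]$ have disjoint interiors, and every point $u$ of such an interval has $|D|/2\le|u|\le2|D|$. We can therefore bound sums over these steps by integrals in $u$.

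**Remaining steps with $|D|\le2C_0|h|^2$.** Here $\|\nabla L\|\ge c\sqrt{|D|/\mu}$ by Lemma 2(c). Their total length is at most
$$
C\sqrt\mu\int_{-1}^1|u|^{-1/2}\,du\le C\sqrt\mu.
$$

**Remaining steps with $|D|>2C_0|h|^2$.** Here $|h|\le c_0$, so $J=F$. By (16), $|H_J|\ge|D|/2>0$. In particular, $J$ is neither empty nor all of $[m]$. Put
$$
\varepsilon_J=\frac{\max_{j\notin J}A_j}{\min_{j\in J}A_j}.
$$
By (8) and (9), $b\ge c\varepsilon_Je^{-2\Lambda}$. To obtain a second bound, note that
$$
|D|\le2\sum_{j\notin J}|f_j|\le|a|e^{\Lambda}\max_{j\notin J}A_j.
$$
With (8), this gives $|z_j|\le\varepsilon_Je^{2\Lambda}/|D|$ for $j\in J$. By (6), we also have $|D|/2\le\sum_{j\in J}|h_j|\le mb\max_{j\in J}|z_j|$. Together,
$$
\|\nabla L\|\ge c\max\Big\{\varepsilon_Je^{-2\Lambda},\ \frac{D^2}{\varepsilon_Je^{2\Lambda}}\Big\}. \tag{18}
$$
Let $D_-=\varepsilon_Je^{-2\Lambda}/d$ and $D_+=d\,\varepsilon_Je^{2\Lambda}$. By (15) and the first bound in (18), the steps of this class with $|D|\le D_-$ have total length at most $C/d$. By the second bound, so do those with $|D|\ge D_+$.

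All steps treated so far contribute at most $C\sqrt\mu$ to the length, and hence at most $C\mu$ to $V$. What is left is the set $M$ of steps in the third class with $D_-<|D|<D_+$. For these,
$$
\sum_M\frac{\Delta_s}{|D|}\le C\log\frac{4D_+}{D_-}\le C\Lambda.
$$
On $M$ we have $\|\nabla L\|\ge c|h|/\sqrt\mu\ge c|D|/\sqrt\mu$. So these steps have total length at most $C\sqrt\mu\,\Lambda$, which proves the length bound.

For $V$ we need to gain a square root. By the Cauchy–Schwarz inequality, (15) and (17),
$$
\sum_M\eta_s|h|\le\Big(\sum_M\frac{\eta_s|h|^2}{|D|}\Big)^{1/2}\Big(\sum_M\eta_s|D|\Big)^{1/2}\le C\mu\sqrt\Lambda=\frac{CB^{7.5}}d.
$$
Thus $V(t)\le CB^{7.5}/d\le V_0/2$. ∎

## B Proofs of Proposition 1 and Theorem 2

### B.1 Proof of Proposition 1

The response $z$ of a random filter at frequency $\theta$ is a centered planar Gaussian with $\mathbb E|z|^2=p\sigma^2$ and $|\mathbb Ez^2|=p\sigma^2|\chi(\theta)|$. Its principal variances are therefore $s_\pm^2=p\sigma^2(1\pm|\chi|)/2$. We use polar coordinates and the identity
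$$
\frac1{2\pi}\int_0^{2\pi}\log|s_+\cos\varphi+\mathrm is_-\sin\varphi|\,d\varphi=\log\frac{s_++s_-}2,
$$
which follows from Jensen's formula. Since $(s_++s_-)^2=p\sigma^2(1+\sqrt{1-\chi^2})$, the mean of $\log|z|$ is $\lambda(\theta)$ plus a constant independent of $\theta$. The first assertion follows from Chebyshev's inequality, because sorting is Lipschitz in the maximum norm.

For part 1, note that $\lambda(\pi-\theta)=\lambda(\theta)$. As $n$ is odd, the values $\lambda(\theta_j)$ are the values $\lambda(k\pi/n)$ with $1\le k\le(n-1)/2$. The function $\lambda$ is continuous, vanishes at $0$, is positive on $(0,\pi/2]$, and attains its maximum $\frac12\log2$ at $\pi/p$. Hence $\bar R\to\frac12\log2$.

Write $\chi(\theta)=\mathbb E\cos(X\theta)$, with $X$ uniform on $\{-(p-1),-(p-3),\dots,p-1\}$. Then $\mathbb EX^2=(p^2-1)/3$, and
$$
\chi'(\theta)^2\le\mathbb EX^2\cdot\mathbb E\sin^2(X\theta)\le\mathbb EX^2\,(1-\chi(\theta)^2).
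$$
So $\lambda$ is Lipschitz with constant $K=\sqrt{(p^2-1)/12}$, and $\bar G\le K\pi/n$. Conversely, $\lambda(\theta)=K\theta+O(\theta^2)$ as $\theta\downarrow0$. The two smallest values are thus $(1+o(1))K\pi/n$ and $(2+o(1))K\pi/n$, which gives $n\bar G\to K\pi$.

For part 2, when $p=n$ the $z_{ij}$ are independent, identically distributed circular complex Gaussians. The logarithm of an exponential variable has variance $\pi^2/6$, so $\log|z_{ij}|$ has variance $\pi^2/24$. The central limit theorem finishes the proof. ∎

### B.2 Proof of Theorem 2

The following fact is a version of the stable manifold argument in [LSJR16, AZS22]. We include a proof because we do not assume that the gradient descent map is locally invertible at its fixed points.

**Lemma 4.** *Fix $\eta>0$. The initial points from which gradient descent converges to a critical point $w^*$ with $P(w^*)\ne0$ and a Hessian eigenvalue above $2/\eta$ form a Lebesgue null set.*

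*Proof.* The map $\Phi(w)=w-\eta\nabla L(w)$ is rational. Since $L(sw)=L(w)$, we have $\mathrm D\Phi(sw)\to I$ as $s\to\infty$. Thus $\det\mathrm D\Phi$ is a nonzero rational function, and preimages of null sets under $\Phi$ are null.

Let $w^*$ be as in the statement. The matrix $\mathrm D\Phi(w^*)$ is symmetric. Let $E\ne0$ be the sum of its eigenspaces for eigenvalues of modulus above one, and let $1+4\kappa$ be the smallest such modulus. Choose a closed ball around $w^*$ on which $\|\mathrm D\Phi-\mathrm D\Phi(w^*)\|\le\kappa$.

Consider two orbits that stay in this ball. Decompose their difference as $\xi+\zeta$ with $\xi\in E$ and $\zeta\perp E$. If $\|\xi\|\ge\|\zeta\|$, then the next difference satisfies
$$
\|\xi'\|\ge(1+2\kappa)\|\xi\|\ge\|\zeta'\|.
$$
Iterating forces $\xi=0$. So the closed set of points whose orbits stay in the ball meets each translate of $E$ at most once, and it is null by Fubini's theorem.

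The interiors of countably many such balls cover all the points $w^*$ in question. An orbit that converges to one of these points eventually enters one of the corresponding null sets. Taking iterated preimages proves the lemma. ∎

Now suppose that the event of Theorem 1 occurs and that all steps with the constant stepsize $\eta$ are stable. Then $\eta\le\bar\eta$, so Theorem 1 applies. By its part 3 and Lemma 4, almost surely $\eta\le2e^{-2R+5\Lambda}$. Its part 2 then gives
$$
T\ge e^{G-4\Lambda}/\eta\ge\tfrac12e^{G+2R-9\Lambda}.
$$
With Proposition 1, this proves the lower bound.

For the upper bound, Proposition 1 shows that the stated stepsize is at most $e^{-2R-10\Lambda}$ with high probability. By Theorem 1, all steps are then stable and $T\le e^{G+4\Lambda}/\eta$. Applying Proposition 1 to $G$ completes the proof. ∎

## C Gradient analysis: proof of Theorem 3

Fix an initialization as in Lemma 1. For all sufficiently small constant stepsizes, gradient descent stays in the compact set
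$$
\{w:\ \|w-w(0)\|\le1,\ \|P(w)\|\ge A_me^{-2\Lambda}\},
$$
and $L$ is smooth on a neighborhood of this set. Letting the stepsize tend to zero shows that the flow exists for all times. It also shows that Lemmas 2 and 3 hold for the flow, with integrals in place of sums.

The derivations of (10)–(12) therefore apply unchanged. They give convergence to zero loss and $|\log T-G|\le4\Lambda$. Since the path has length at most one,
$$
\min_{t\le T}\|\nabla L\|\le1/T\le e^{-G+4\Lambda}.
$$

It remains to find a large gradient. Let $k,H,\nu$ be as in (11), and put
$$
\varepsilon=e^{-G},\qquad\rho=\rho_k,\qquad D=L_{[k]}-L,\qquad\kappa=d^{-1/3}.
$$
Then $\dot D=\|\dot w\|^2$, and (7) gives
$$
D-\tfrac12\nu^2\le H\le D+\tfrac12\|r_{[k]}\|^2. \tag{19}
$$
We first find a time at which $D$ is at least about $\varepsilon$ while $\rho$ is still of polynomial size. We then show that $D$ grows at least roughly like $1/\rho$.

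**A point on the plateau.** Let $t_0$ be the first time at which $\int_0^tH=d^{-2}$. By (12), this time exists, $t_0<T\le e^{4\Lambda}/\varepsilon$, and
$$
\rho(t_0)\ge1/d,\qquad\nu(t_0)\le\varepsilon e^{3\Lambda}.
$$
We bound $H$ at times $t\le t_0$ in two cases. If $\|r_{[k]}\|^2\le\varepsilon e^{-5\Lambda}$, then (19) gives $H\le D(t_0)+\varepsilon e^{-5\Lambda}$. Otherwise, we use the bounds
$$
b\ge c|a|\,\|r_{[k]}\|A_ke^{-\Lambda},\qquad\nu\le|a|A_{k+1}e^{\Lambda}
$$
from Lemma 2. They give $\|r_{[k]}\|\nu\le C\varepsilon e^{2\Lambda}\|\dot w\|$, and hence $H\le\nu\le\sqrt\varepsilon\,e^{5\Lambda}\|\dot w\|$. Integrating over $[0,t_0]$ yields
$$
d^{-2}\le t_0\max\{D(t_0),0\}+e^{-\Lambda}+\sqrt\varepsilon\,e^{5\Lambda}.
$$
The last two terms are $o(d^{-2})$. Therefore $D(t_0)\ge\varepsilon e^{-5\Lambda}$.

**The end of the plateau.** At $t_0$ we have $\nu^2<\kappa D$, whereas $\nu^2/D\to2$ as $t\to\infty$. Let $t_1>t_0$ be the first later time with $\nu^2=\kappa D$. On $[t_0,t_1]$ we have $\nu^2\le\kappa$, so $L>\delta$ there and $t_1<T$. By (19), also $H\ge(1-\kappa)D>0$ on this interval. Since $H=-\sum_{j\le k}\operatorname{Re}h_j$, this implies $\rho>0$.

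By (5), (6) and Lemma 2(a),
$$
\rho\dot\rho=-H+O(d^{0.1}|h|\rho).
$$
Lemma 2(c) gives $d^{0.1}|h|=o(\kappa)\|\dot w\|$. Moreover $|\dot\rho|\le\|\dot w\|$, because the notch layers are distinct. It follows that $H/\rho\le(1+\kappa)\|\dot w\|$, and so
$$
\|\dot w\|\ge(1-2\kappa)\frac D\rho,\qquad\dot D=\|\dot w\|^2\ge(1-2\kappa)D\frac{|\dot\rho|}\rho. \tag{20}
$$
Thus $D\rho^{1-2\kappa}$ is nondecreasing on $[t_0,t_1]$. By the bounds at $t_0$, it is at least $\varepsilon e^{-6\Lambda}$ there.

At time $t_1$, (11) gives $D=\nu^2/\kappa\le\varepsilon^2e^{5\Lambda}/\rho^2$. Comparing the two bounds on $D$ shows that $\rho^{1+2\kappa}\le\varepsilon e^{11\Lambda}$. By (20),
$$
\|\nabla L(w(t_1))\|\ge\tfrac12\,\varepsilon e^{-6\Lambda}\rho^{-(2-2\kappa)}\ge\exp\big((1-6\kappa)G-29\Lambda\big).
$$
Since $G\ge d^{1/4}$, the right side is $e^{(1-o(1))G}$. ∎
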